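# Private Hybrid ARQ over Rayleigh Fading Uplinks Loses Utility Linearly in the Channel Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much utility any code and any control policy can obtain from private traffic in a Rayleigh block fading uplink. As in the hybrid ARQ model of Sarikaya, Ercetin and Koksal, the nodes transmit one at a time and do not cooperate. A node estimates its gain with an error of scale $\sigma$, learns the true gain after the block, and never learns how much the others overheard. The known converse permits a loss of $o(\sigma)$ relative to exact estimates, which is what open traffic attains. We prove that for private traffic the loss is $\Theta(\sigma)$ as $\sigma\to0$. The lower bound holds for all codes, block lengths and delays. The upper bound uses long codes and known channel statistics. The two constants coincide for errors $\pm\sigma$, which to first order are the worst zero-mean errors bounded by $\sigma$. For Gaussian errors they are within a factor of two, and their ratio tends to one at high power. For two nodes and errors $\pm\sigma$, reporting the leakage after each block raises the optimal utility by $\Theta(\sigma)$, although it is useless with exact estimates.

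## I. Introduction

Wiretap coding [2], [3] turns channel fluctuations into privacy. Gopala, Lai and El Gamal [4] found the secrecy capacity under long block fading when the transmitter knows its own gain but only the distribution of the eavesdropper's. It is $\mathbb E[(R-R_e)^+]$, optimized over the power, where $R$ and $R_e$ are the instantaneous rates of the two channels. Their scheme needs the exact gain, because it matches the rate of every codeword to $R$.

Sarikaya, Ercetin and Koksal [1] considered an uplink in which each node has only a noisy estimate of its gain, and the base station reports the accumulated mutual information after each block. They gave a hybrid ARQ (HARQ) controller that is nearly optimal for a fixed code and an outage constraint tightened by Markov's inequality. They identified the unknown leakage as the main obstacle. Their work leaves two questions open. How much utility can this channel information support if the code is unrestricted? Does the unknown leakage cause a real loss, or does it only complicate the analysis?

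Earlier work on secure HARQ optimizes within particular protocols [5]–[7]. Capacity bounds are available for noisy estimates in fast fading [8], for finite-rate feedback [9], and for acknowledgments at the end of each block [10]. For feedback after the block, the best converse we know for Gaussian fading is still $\mathbb E[(R-R_e)^+]$, with the power restricted to depend on what the transmitter knows (see [10, Thm. 2]). In our model this bound is within $o(\sigma)$ of the optimum for exact estimates. The closest exact result is that of Czap et al. [11] for erasure channels with state feedback. There the secret message capacity is below the secret key capacity, and feedback of the eavesdropper's state does not help.

We show that, for private traffic, every scheme loses a multiple of $\sigma$. A node that guesses its gain too low wastes rate. A node that guesses too high sends information that the base station misses but a stronger eavesdropper receives. The node cannot tell which blocks were overheard, and we prove that a nearly optimal code must therefore let the base station reconstruct its signals in overheard blocks too. The node then has to resend information that the eavesdropper already holds, and each such nat has a minimum price. We also give a controller that pays exactly this price, by deferring retransmissions to blocks at the cutoff of the power allocation.

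The converse uses several known tools: a combined receiver as in [11], the I-MMSE relation [12], applied to wiretap channels in [14], the single-crossing property [13], and a layering in the spirit of [15]. The new step is to combine inequalities (12) and (13) below, which charge an arbitrary code for its retransmissions.

Section II gives the model and Section III the optimization problem. Section IV presents the controller and the main theorems. Section V evaluates the constants, and Section VI concludes.

## II. System Model

**Network Model:** There are $n\ge2$ nodes and a base station. Node $j$ has a message $W_j$ that must be kept private from each other node. The messages are independent and uniform. At most one node transmits in each block of $N$ channel uses, and nodes do not use overheard signals in their own transmissions. This is the network of [1] with private traffic only.

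**Channel Model:** An input $X\in\mathbb C^N$ sent over a channel of power gain $h$ is received as $\sqrt h\,X$ plus standard complex Gaussian noise. Rates are in nats. The main gains $h_j$ and the cross gains $h_{ji}$ are exponential with known means, mutually independent, and i.i.d. over blocks. Let $g_j$ be a cross gain of node $j$ with the largest mean. Write $F_j$ for its distribution function and $\bar F_j=1-F_j$.

At the start of each block the estimates
$$\hat h_j=h_j-\sigma e_j$$
are announced. The errors are independent of the gains and are i.i.d. copies of a variable $e$ with $\mathbb Ee=0$ and $0<\mathbb Ee^2<\infty$. In the experiments of [1], $e$ is Gaussian. At the end of the block the main gains are announced, and nothing else is fed back. Our controller uses only the mutual information of the scheduled node, which is the feedback in [1].

**Coding:** A scheme runs for $T$ blocks. The schedule is any function of the announcements so far and of public randomness. The scheduled node may send any function of this public information, its message and its local randomness. Its expected energy is at most $NT\alpha_j$, where $\alpha_j>0$.

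Let $\mathcal S$ collect all gains, estimates and public randomness. A rate vector $(r_j)$ is *achievable* if there is a sequence of schemes with $NT\to\infty$ for which $H(W_j)/NT\to r_j$, the decoding error at the base station vanishes, and
$$I(W_j;\text{observations of node }i\mid\mathcal S)=o(NT)\qquad\text{for all }i\ne j.$$

## III. Problem Formulation

Let the utilities $U_j$ be concave and continuously differentiable on $[0,\infty)$, with $U_j'>0$. We study
$$U(\sigma)=\sup\Big\{\sum_jU_j(r_j):(r_j)\text{ is achievable}\Big\}.\tag{1}$$
We drop the node index when only one node is involved.

The benchmark is the problem with exact estimates. Put
$$s(h,P)=\mathbb E_g\Big[\Big(\ln\frac{1+Ph}{1+Pg}\Big)^+\Big]=\int_0^h\frac{F(t)P}{1+Pt}\,dt.\tag{2}$$
Let $U^*$ be the value of
$$\max\sum_jU_j\big(\mathbb E[\mathcal I_j\,s_j(h_j,P_j)]\big)\quad\text{subject to}\quad\mathbb E[\mathcal I_jP_j]\le\alpha_j,\tag{3}$$
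where the scheduling indicators $\mathcal I_j$ and the powers are randomized functions of $\mathbf h=(h_1,\dots,h_n)$. Let $r_j^*$ be the optimal rates.

With randomization, (3) is a strictly feasible concave program. Lagrange duality gives weights $\theta_j=U_j'(r_j^*)$ and power multipliers $\theta_j\lambda_j$. Since $s$ is strictly increasing in $P$, each $\lambda_j$ is positive and each power constraint is tight. Define
$$d(z,h)=\int_0^h\frac{F(t)\,dt}{(1+zt)^2}-\lambda,\qquad S(h)=\max_{P\ge0}\,[s(h,P)-\lambda P]=\int_0^\infty d(z,h)^+dz.\tag{4}$$
The *cutoff* $c$ is given by $\int_0^cF=\lambda$. The maximizing power $P^*(h)$ is zero for $h\le c$. For $h>c$ it is positive, smooth and at most $1/\lambda$. We set $S=P^*=0$ at negative arguments.

The optimal rule schedules the node $J=J(\mathbf h)$ that attains $S^*=\max_j\theta_jS_j(h_j)$. It idles, written $J=0$, when $S^*=0$. Positive ties have probability zero. Hence
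$$\sum_j\theta_jr_j^*=\mathbb ES^*+\sum_j\theta_j\lambda_j\alpha_j.\tag{5}$$

The price of resending a nat that the eavesdropper already knows will be
$$\pi=\frac\lambda c=\frac1c\int_0^cF(t)\,dt,\qquad 0<\pi<F(c).\tag{6}$$
The estimation error enters through the newsvendor cost
$$\mathcal N(v_1,v_2)=\min_{a\in\mathbb R}\mathbb E\big[v_1(e-a)^++v_2(a-e)^+\big],\tag{7}$$
which is positive for $v_1,v_2>0$. Let $w(h)=P^*(h)/(1+hP^*(h))$. For functions $\phi_j$, write
$$\langle\phi\rangle=\sum_j\theta_j\,\mathbb E\big[\mathbf 1\{J=j\}\,w_j(h_j)\,\phi_j(h_j)\big].$$
Our two constants, both positive and finite, are
$$\kappa_-=\big\langle\mathcal N(F-\pi,\pi\bar F)\big\rangle,\qquad\kappa_+=\big\langle\mathcal N(F,\pi\bar F)\big\rangle.\tag{8}$$

## IV. Dynamic Control

Fix $K>0$, a number $0<\eta<\min_jc_j/2$, and power factors $\beta_j\in[1/2,2]$. Let $a_j(x)$ be the smallest minimizer in $\mathcal N(F_j(x),\pi_j\bar F_j(x))$, clipped to $[-K,K]$. It is a clipped quantile of $e$ and is monotone in $x$.

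**Control Algorithm:**

1. **Flow control:** Each node draws its input bits from an outer wiretap code that spans many frames of blocks.
2. **Scheduling:** If $\hat J=J(\hat{\mathbf h})$ is nonzero, that node makes a *first transmission*. It sets
$$P=\beta P^*(\hat h),\qquad t=\hat h+\sigma a(\hat h),\qquad\rho=\ln(1+Pt),$$
and sends its next $N\rho$ nats, the *payload*, as one codeword.
3. **Queue update:** After the feedback, the node puts the last $Nu$ nats of the payload in a retransmission queue, where $u=[\rho-\ln(1+Ph)]^+$.
4. **Deferred retransmission:** If $\hat h_j\in[c_j-\eta,c_j]$ and $\hat h_i<c_i-\eta$ for all $i\ne j$, then $\hat J=0$ and node $j$ serves its queue in order of arrival. It uses power $\eta$ and rate $R_\eta=\ln(1+\eta(c_j-2\eta))$, and it is silent once the queue is empty. The block is divided in time so that each codeword carries bits of only one payload. If $h_j\le c_j-2\eta$, the bits stay in the queue.

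Let $\varepsilon=\mathbb P(h\le c-2\eta\mid\hat h\in[c-\eta,c])$, which tends to zero with $\sigma$. The energy and the leakage per queued nat will be bounded by
$$q=\frac{\eta}{(1-\varepsilon)R_\eta},\qquad\ell=\frac{\mathbb E\min\{R_\eta,\ln(1+\eta g)\}}{(1-\varepsilon)R_\eta}.$$

**Lemma 1.** *For fixed $K,\eta$ and all small $\sigma$, the algorithm attains, up to an arbitrarily small error, the private rates*
$$r_j=\mathbb E\big[\mathbf 1\{\hat J=j\}\big(s(t,P)-\ell F(t)u\big)\big]\tag{9}$$
*with average powers at most*
$$\mathbb E\big[\mathbf 1\{\hat J=j\}(P+qu)\big].\tag{10}$$

**Proof:** Use independent public random codebooks with codewords uniform on the power sphere. Their error probability vanishes at every rate below the capacity of the Gaussian channel [16]. Fix a small $\xi>0$ and enlarge $u$ to $\min\{\rho,[\rho-\ln(1+Ph)+\xi]^+\}$. Once the base station has the queued suffix, the remaining candidates form a code of rate below capacity, so it decodes the payload.

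Consider one node over a frame of $T$ blocks. We let $N\to\infty$ and then $T\to\infty$. Put $\bar\rho=\mathbb E[\mathbf 1\{\hat J=j\}\rho]$. Let $B$ be the first $NT(\bar\rho-\xi)$ input nats, taken uniform, and fill any further payload with local randomness.

Arrivals and service opportunities at the queue are i.i.d. over blocks. The mean arrival is at most $O(\sigma)+\xi$, while the mean service is bounded away from zero. By the law of large numbers, all of $B$ is sent and all its suffixes are served with probability tending to one. The estimate $\hat B$ at the base station therefore satisfies $I(B;\hat B)\ge NT(\bar\rho-\xi-o(1))$. Each queued nat occupies at most $1/((1-\varepsilon)R_\eta)$ channel uses on average, which gives (10).

Next fix $\mathcal S$, and let $Z$ be the observation over the cross channel $g$. A first transmission reveals at most $N\min\{\rho,\ln(1+Pg)\}$, whose mean over $g$ is $N(\rho-s(t,P))$. Now condition on the observations of all first transmissions, and consider a retransmitted codeword of length $N'$.

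- If its payload was first sent with $g>t$, the eavesdropper can already decode that payload. By Fano's inequality the codeword reveals $o(N)$.
- Otherwise it reveals at most $N'\min\{R_\eta,\ln(1+\eta g')\}$, where $g'$ is the current cross gain.

The gains $g$ and $g'$ are independent of each other and of the lengths $N'$. Averaging over $\mathcal S$, with dominated convergence, gives
$$I(B;\hat B)-I(B;Z,\mathcal S)\ge NT\big(r_j-O(\xi)-o(1)\big).$$

Fix codebooks for which this holds. Successive frames, each started with an empty queue, form a memoryless wiretap channel with input $B$. On such a channel the difference $I(B;\hat B)-I(B;Z,\mathcal S)$ is an achievable private rate [3], [17]. The other cross channels have smaller or equal means, so they are degraded versions of this one. Finally let $\xi\to0$. ∎

### Optimality of the Control Algorithm

The next lemma applies to every scheme. Fix a node. Let $Y$ and $Z$ be the observations of its signals over the main channel and over the cross channel $g$. Put
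$$r=\frac{H(W\mid Z,\mathcal S)}{NT},\qquad\epsilon=\frac{H(W\mid Y,\mathcal S)}{NT}.$$
We write $\overline{\mathbb E}$ for the average over $\mathcal S$ and over the blocks $k\le T$, and $\chi=\mathbf 1\{h>c\}$.

**Lemma 2.** *Let $P_k=\mathbb E[\|X_k\|^2\mid\mathcal S]/N$ and $\Delta>0$. There are variables $D_k\ge0$ and functions*
$$m_k(t)=\frac{\zeta_k(t)}{1+t\zeta_k(t)},\qquad\zeta_k\text{ nonincreasing with values in }[0,P_k],$$
*such that $P_k$ and $m_k$ are determined by the public information at the start of block $k$ and the earlier cross gains, and*
$$r-\epsilon\le\overline{\mathbb E}\int_0^hFm,\tag{11}$$
$$\overline{\mathbb E}\Big[\int_0^hm+\chi\int_h^{h+\Delta}\bar Fm\Big]\le\overline{\mathbb E}\big[\ln(1+Ph)+\Delta\chi D\big]+\epsilon,\tag{12}$$
$$r-\epsilon\le\overline{\mathbb E}\big[s(h,P)-\lambda\chi D\big].\tag{13}$$

**Proof:** All information quantities below are taken at a fixed value of $\mathcal S$. We set $X_k=0$ when the node is not scheduled and write $X=(X_1,\dots,X_T)$.

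Channel outputs are never fed back, so we may couple the receiver noises freely. Let $\nu_k$ be independent standard Brownian motions in $\mathbb C^N$. Let $Y_k[t]$ be the path $(vX_k+\nu_k(v))_{v\le t}$, which is equivalent to observing $X_k$ at gain $t$. Take $Y_k=Y_k[h_k]$ and $Z_k=Y_k[g_k]$. For side information $A$ independent of $\nu_k$ given $X_k$, the I-MMSE relation [12] states that
$$\frac{d}{dt}I(X_k;Y_k[t]\mid A)=\operatorname{mmse}(X_k\mid Y_k[t],A).$$

Define a combined receiver $O_k=Y_k[b_k]$, where
$$b_k=\max\{h_k,\min(g_k,h_k+\chi_k\Delta)\}.$$
Put
$$m_k(t)=\tfrac1N\operatorname{mmse}(X_k\mid Y_k[t],O^{k-1}),\qquad D_k=\tfrac1N\operatorname{mmse}(X_k\mid Y,W).$$
Causality gives the stated dependence of $P_k$ and $m_k$. Estimating the error at gain $t$ linearly from the next increment of the path gives
$$m_k(t+v)\le\frac{m_k(t)}{1+v\,m_k(t)}.$$
So $1/m_k(t)-t$ is nondecreasing, and it is at least $1/P_k$. Its reciprocal is the required $\zeta_k$.

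*Proof of (11).* Let $Z'_k=Y_k[\min(g_k,b_k)]$, which is a function of $Z_k$ and also of $O_k$. Then
$$H(W|Z)-H(W|Y)\le I(W;O|Z')\le I(X;O)-I(X;Z').$$
By the chain rule,
$$I(X;O)=N\sum_k\int_0^{b_k}m_k,$$
$$I(X;Z')=\sum_kI(X_k;Z'_k|Z'^{k-1})\ge\sum_kI(X_k;Z_k'|O^{k-1}).$$
The inequality holds because $Z_k'$ depends on the past only through $X_k$. The difference is thus at most $N\sum_k\int_0^{h_k}\mathbf 1\{g_k\le t\}m_k(t)\,dt$. Since $g_k$ is independent of $(h_k,m_k)$, averaging gives (11).

*Proof of (12).* We have
$$I(X;O)\le I(X;Y)+H(W|Y)+I(X;O|Y,W).$$
The first term is at most $N\sum_k\ln(1+P_kh_k)$. Given $(Y,W)$, the extra part of $O_k$ is a Gaussian channel of gain $b_k-h_k\le\chi_k\Delta$, whose input has mean conditional variance $ND_k$. So the last term is at most $N\Delta\sum_k\chi_kD_k$. Averaging the formula for $I(X;O)$ over $g_k$ gives the left side of (12).

*Proof of (13).* Let $Z_k''=Y_k[\min(g_k,h_k)]$. Then
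$$H(W|Z)-H(W|Y)\le I(W;Y|Z'')=I(X;Y|Z'')-I(X;Y|Z'',W).$$
Expand both terms by the chain rule and the I-MMSE relation. Block $k$ contributes an integral over $\min(g_k,h_k)\le t\le h_k$. In the first term the integrand is at most $NP_k/(1+tP_k)$. In the second it is at least $ND_k$, because everything conditioned on is a function of $(Y,W)$.

The encoder never sees the cross gains, so $D_k$ does not depend on them. Averaging over $g_k$ therefore bounds the contribution of block $k$ by $N\big[s(h_k,P_k)-D_k\int_0^{h_k}F\big]$. Finally, $\int_0^hF\ge\lambda\chi$. ∎

Inequality (13) says that a nearly optimal code leaves the base station a small reconstruction error in blocks above the cutoff. Inequality (12) then says that the information sent just above the main gain and overheard must also pass through the main channel. This leads to our main result.

**Theorem 1.** *In the model of Section II,*
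$$0<\kappa_-\le\liminf_{\sigma\to0}\frac{U^*-U(\sigma)}\sigma\le\limsup_{\sigma\to0}\frac{U^*-U(\sigma)}\sigma\le\kappa_+.$$

**Proof:** See Appendices A and B. ∎

The converse bounds equivocation rates. It therefore also covers schemes that tolerate leakage, as long as utility is earned on the equivocation rate.

The proof of (13) used the fact that the leakage is unknown. The next theorem, together with Corollary 1(a), shows that this assumption is essential.

**Theorem 2.** *Let $n=2$, and let $\tilde U(\sigma)$ be the optimal utility when the cross gains are also announced after each block. Then $\tilde U(\sigma)\le U^*$ for all $\sigma$, $\tilde U(0)=U(0)=U^*$, and*
$$\limsup_{\sigma\to0}\frac{U^*-\tilde U(\sigma)}{\sigma}<\kappa_+.$$

**Proof:** See Appendix C. ∎

## V. Evaluation of the Constants

**Corollary 1.** *Let $\kappa_0=\langle\pi\bar F\rangle$.*

*(a) If $e=\pm1$ with equal probabilities, then*
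$$U(\sigma)=U^*-\kappa_0\sigma+o(\sigma).$$
*If also $n=2$, then $\tilde U(\sigma)-U(\sigma)=\Theta(\sigma)$.*

*(b) Every error law with $|e|\le1$ has $\kappa_+\le\kappa_0$.*

*(c) If $e$ has a log-concave density, in particular if it is Gaussian, then $\kappa_+\le2\kappa_-$.*

*(d) If $e$ is Gaussian, then $\kappa_+/\kappa_-\to1$ as $\min_j\alpha_j\to\infty$, with the utilities and channel laws fixed.*

**Proof:** Evaluate $F$ and $\bar F$ at a gain $h>c$, and put
$$A=1+\frac{F-\pi}{\pi\bar F}=\frac{F(1-\pi)}{\pi\bar F}.$$
Since $\bar F$ is exponential, Jensen's inequality gives $1-\pi=\frac1c\int_0^c\bar F\ge\bar F(c)^{1/2}\ge\bar F(h)^{1/2}$. It follows that
$$A\ge1+\bar F^{-1/2}>2.\tag{14}$$

(a) Here $\mathcal N(v_1,v_2)=\min(v_1,v_2)$, and (14) gives $F-\pi>\pi\bar F$. So $\kappa_-=\kappa_+=\kappa_0$. Apply Theorems 1 and 2.

(b) Take $a=1$ in (7).

(c) Let $z(y)$ satisfy $\mathbb P(e>z(y))=\exp(-y)$. The tail of a log-concave density is log-concave, so $z$ is concave. Hence
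$$G(y)=\mathbb E[e\mid e>z(y)]=\int_0^\infty z(y+v)\exp(-v)\,dv$$
is concave, with $G(0)=0$. The minimizer in (7) is $z(\ln(1+v_1/v_2))$, which gives $\mathcal N(v_1,v_2)=v_2\,G(\ln(1+v_1/v_2))$.

The integrands in (8) are therefore $\pi\bar F\,G(y_\pm)$, where $y_-=\ln A$ and $y_+=\ln(A+1/\bar F)$. By (14), $A^2-A\ge1/\bar F$. So $y_+\le2y_-$, and concavity gives $G(y_+)\le2G(y_-)$.

(d) Since $\alpha\le1/\lambda$, we have $\lambda\to0$, $c\to0$ and $\pi=O(c)$. The bound $s(h,P)\le h/\mathbb Eg$ keeps each $r_j^*$ bounded, so each $\theta_j$ stays between positive constants. By concavity and (14),
$$G(y_+)-G(y_-)\le\frac{G(\ln2)}{\ln2}\,(y_+-y_-)\le\frac{G(\ln2)}{\ln 2}\cdot\frac{\pi}{F(1-\pi)}.$$
Also $w\le1/h$ and $\mathbb E[\chi/(hF(h))]=O(1/c)$. Hence node $j$ contributes $O(\pi_j)$ to $\kappa_+-\kappa_-$.

The event $\{J=j,\ 1\le h_j\le2\}$ has probability bounded away from zero, because $S_j(1)$ is bounded away from zero and $S_i(h_i)\le h_i/\mathbb Eg_i$. On this event $w\bar F$ is bounded below and $G(y_-)\to\infty$. So the contribution of node $j$ to $\kappa_-$, divided by $\pi_j$, tends to infinity. ∎

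## VI. Conclusion

For private traffic in the Rayleigh uplink of [1], no code or controller can make the cost of a small estimation error sublinear. Deferring retransmissions to the cutoff attains the optimal order for every zero-mean error law of finite positive variance. For errors $\pm\sigma$ it attains the optimal constant, and with two nodes the unknown leakage then causes a first-order loss even at unbounded delay. For Gaussian errors at finite power we have determined the constant only within a factor of two. Its exact value, and $U(\sigma)$ at a fixed $\sigma>0$, remain open.

## Appendix

### A. The upper bound on the loss in Theorem 1

Fix $K$ and $\eta$. Let $f$ be the density of $h$, and $f_\sigma(x)=\mathbb Ef(x+\sigma e)$ that of $\hat h$. Since $f$ is exponential and $\mathbb Ee^2<\infty$,
$$\int(1+|x|)\,|f_\sigma(x)-f(x)|\,dx=O(\sigma).$$
Powers are bounded, so $s$ and $S$ are Lipschitz in the gain, and $u=O(\sigma)(K+|e|)$. Also $P\,\partial_Ps\le1$.

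With $\beta_j=1$, the power (10) is therefore $\alpha_j+O(\sigma)$. A choice $\beta_j=1+O(\sigma)$ makes it equal to $\alpha_j$, and then $r_j=r_j^*+O(\sigma)$. The arbitrarily small excess of power in Lemma 1 is removed by idling. The utility loss is thus $\sum_j\theta_j(r_j^*-r_j)+o(\sigma)$. By (5), (9) and (10), this sum equals
$$\mathbb E\big[S^*-\theta\big(s(h,P)-\lambda P\big)\big]+\mathbb E\big[\theta\big(s(h,P)-s(t,P)+(\ell F(t)+\lambda q)u\big)\big].\tag{15}$$
Here the unindexed quantities belong to node $\hat J$, and $\theta=0$ if $\hat J=0$. Both integrands are bounded by $O(\sigma)(1+\sum_j|e_j|)$. We may therefore divide by $\sigma$ and take limits at fixed $(\mathbf h,\mathbf e)$.

For almost every $\mathbf h$ and all small $\sigma$, we have $\hat J=J$ and $P=P^*(h)+O(\sigma)$. Since $P^*(h)$ is a stationary point, the first integrand is $O(\sigma^2)$ pointwise. So the first expectation is $o(\sigma)$. This also shows that the bound $\mathbb E[(R-R_e)^+]$ loses only $o(\sigma)$. With $F\equiv1$ it shows the same for open traffic.

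As $\sigma\to0$ and then $\eta\to0$,
$$\lambda q\to\pi,\qquad\ell\to\frac{\mathbb E\min(c,g)}{c}=1-\pi.$$
The monotone function $a$ is continuous almost everywhere, and $\partial_hs=wF$ at $P=P^*(h)$. The second integrand, divided by $\sigma$, thus tends to
$$\theta w\big[F(e-a)+\big((1-\pi)F+\pi\big)(a-e)^+\big]=\theta w\big[F(e-a)^++\pi\bar F(a-e)^+\big],\tag{16}$$
where $F$, $\bar F$, $w$ and $a$ are evaluated at $h$.

Average over $e$ and let $K\to\infty$. By convexity, the cost in (7) at the clipped minimizer is at most the cost at $a=0$. Dominated convergence then gives $\kappa_+$. ∎

### B. The lower bound on the loss in Theorem 1

Let $(r_j)$ be achievable and put $\delta=\sum_j\theta_j(r_j^*-r_j)$. By concavity, $U^*-\sum_jU_j(r_j)\ge\delta$. Given $\mathcal S$, the transmissions of different nodes are independent. Fano's inequality therefore gives $\epsilon\to0$ in Lemma 2, and the equivocation rates tend to $r_j$. We take $\Delta=\sqrt\sigma$.

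*Step 1: combining the inequalities.* Only one node transmits in each block. Summing (13) with weights $\theta_j$, and using (5) and the power constraints, gives
$$\sum_j\theta_j\lambda_j\overline{\mathbb E}[\chi_jD_j]\le\delta+o(1).\tag{17}$$
For each node and block define
$$L=\pi\ln(1+Ph)-\lambda P+\int_0^h(F-\pi)m-\pi\chi\int_h^{h+\Delta}\bar Fm.$$
This is zero when the node is not scheduled. Adding (11), $\pi$ times (12), and $\lambda$ times the power constraint gives
$$r\le\lambda\alpha+\overline{\mathbb E}L+\pi\Delta\,\overline{\mathbb E}[\chi D]+o(1).$$
Sum with weights $\theta_j$ and use (5), (17) and $\pi=\lambda/c$. This yields
$$\Big(1+\frac{\Delta}{\min_jc_j}\Big)\delta\ \ge\ \overline{\mathbb E}\Big[S^*-\sum_j\theta_jL_j\Big]-o(1).\tag{18}$$

*Step 2: decomposition into layers.* Let $\tau(z)=\sup\{t:\zeta(t)>z\}$, with $\sup\emptyset=0$. Since $\zeta$ is nonincreasing, for almost every $t$,
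$$m(t)=\int_0^P\frac{\mathbf 1\{t<\tau(z)\}}{(1+zt)^2}\,dz.$$
Also $\ln(1+Ph)=\int_0^P\int_0^h(1+zt)^{-2}\,dt\,dz$. Substitution gives $L=\int_0^P[d(z,h)-\Lambda(z,h,\tau(z))]\,dz$, where
$$\Lambda(z,h,\tau)=\begin{cases}\displaystyle\int_\tau^h\frac{F(t)-\pi}{(1+zt)^2}\,dt,&\tau\le h,\\[3mm]\displaystyle\pi\chi\int_h^{\min(\tau,h+\Delta)}\frac{\bar F(t)}{(1+zt)^2}\,dt,&\tau>h.\end{cases}$$
With $d^-=d^+-d$, equation (4) gives
$$S(h)-L=\int_0^P(d^-+\Lambda)\,dz+\int_P^\infty d^+dz.\tag{19}$$

We claim that
$$d^-+\Lambda\ge0\ \text{ always},\qquad\Lambda(z,h,0)>0\ \text{ whenever }d(z,h)>0.\tag{20}$$
For $\tau\ge h$ we have $\Lambda\ge0$. On $[0,h]$ the derivative of $\Lambda$ in $\tau$ has the sign of $\pi-F(\tau)$, so the minimum over any subinterval is at an endpoint. It remains to check $\tau=0$. Put $\varphi=h/(1+zh)$, so that $\Lambda(z,h,0)=d+\lambda-\pi\varphi$.

If $\varphi\le c$, then $\Lambda(z,h,0)\ge d$, and both claims follow. If $\varphi>c$, substitute $v=t/(1+zt)$. Since $v\le t$ and $F$ is strictly increasing, (6) gives
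$$\Lambda(z,h,0)\ge\int_0^\varphi F(v)\,dv-\pi\varphi>0.$$
This proves (20).

*Step 3: removing the scheme.* Condition on the past and on $\hat{\mathbf h}=\mathbf x$. The scheduled node, its power $P$ and its thresholds $\tau(z)$ are then fixed, and the law of $\mathbf h$ depends only on $\mathbf x$. Define
$$\Gamma(x)=\int_0^\infty\min\Big\{\mathbb E[d^+\mid\hat h=x],\ \inf_{\tau}\mathbb E[d^-+\Lambda\mid\hat h=x]\Big\}\,dz.$$
Its integrand is nonnegative by (20). Treat an idle block as a transmission with $P=0$. Then (18) and (19) imply
$$\Big(1+\frac{\Delta}{\min_jc_j}\Big)\delta\ \ge\ \mathbb E\min_j\Big\{\mathbb E\big[S^*-\theta_jS_j(h_j)\mid\hat{\mathbf h}\big]+\theta_j\Gamma_j(\hat h_j)\Big\}.\tag{21}$$
The right side does not depend on the scheme.

*Step 4: the limit.* Fix $x>c$ and $z<P^*(x)$, so that $d(z,x)>0$. Given $\hat h=x$, we have $h=x+\sigma e$, and the law of $e$ is reweighted by $f(x+\sigma e)/f_\sigma(x)$. This weight tends to one pointwise. In particular $\mathbb E[d^+\mid\hat h=x]/\sigma\to\infty$.

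Take any sequence $\sigma\to0$ and any thresholds $\tau_\sigma\in[0,\infty]$. Pass to a subsequence on which $(\tau_\sigma-x)/\sigma\to a\in[-\infty,\infty]$, and fix $e$. If $a$ is finite, then
$$\frac{\Lambda(z,x+\sigma e,\tau_\sigma)}\sigma\to\frac{(F(x)-\pi)(e-a)^++\pi\bar F(x)(a-e)^+}{(1+zx)^2}.$$
If $a=+\infty$, the ratio tends to infinity, because $\Delta/\sigma\to\infty$. If $a=-\infty$, then for every $M>0$ the endpoint property in Step 2 eventually gives
$$\Lambda(z,h,\tau_\sigma)\ge\min\{\Lambda(z,h,0),\Lambda(z,h,h-M\sigma)\}.$$
The first entry has a positive limit by (20). The second is asymptotic to $M\sigma(F(x)-\pi)/(1+zx)^2$. So the ratio again tends to infinity.

Apply Fatou's lemma in $e$ and then in $z$. Since $\int_0^{P^*(x)}(1+zx)^{-2}dz=w(x)$, we obtain
$$\liminf_{\sigma\to0}\frac{\Gamma(x)}\sigma\ge w(x)\,\mathcal N\big(F(x)-\pi,\pi\bar F(x)\big).$$

Finally, consider almost any $\mathbf x$ with positive entries and $J(\mathbf x)\ne0$. For $j\ne J(\mathbf x)$, the first term inside the minimum in (21) stays bounded away from zero. For $j=J(\mathbf x)$ it is nonnegative. The density of $\hat{\mathbf h}$ converges almost everywhere to that of $\mathbf h$. By Fatou's lemma, the right side of (21) is at least $(\kappa_--o(1))\sigma$. Since $\Delta\to0$, the bound follows. ∎

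### C. Proof of Theorem 2

If the term containing $D$ is dropped, the proof of (13) needs only that $g_k$ is independent of $(h_k,P_k)$. This remains true when past cross gains are announced. By (5) and concavity, $\tilde U(\sigma)\le U^*$. Lemma 1 with $\sigma=0$ and $\beta_j=1$ gives $U(0)\ge U^*$.

For the last claim, note that $\ln(1+hP)>s(h,P)$ for $h,P>0$. We can therefore choose $c_j'>c_j$ with
$$\mathbb E\big[\mathbf 1\{J=j,\ h_j>c_j'\}\ln(1+h_jP_j^*(h_j))\big]>r_j^*.\tag{22}$$
Call a first transmission a *key block* if $\hat h\le c'$. In a key block the node uses $a=K$ and sends fresh local randomness. If it then learns that $g>t$, it abandons the payload and queues nothing. All other steps are unchanged, and the remaining first transmissions carry $B$.

Let $V$ consist of the retained key payloads that are completed within a frame, and let $\hat V$ be the estimate of $V$ at the base station. Given $\mathcal S$, the key and message payloads are independent and are carried by separate codewords. We use two coding theorems.

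- From i.i.d. copies of $(V,\hat V,Z)$ one obtains a secret key at any rate below $H(V|Z)-H(V|\hat V)$. It requires a one-way public message of any rate above $H(V|\hat V)$ [18].
- With an independent key of rate $R_{\rm key}$, a memoryless wiretap channel supports any private rate below $\min\{I(B;\hat B),\ I(B;\hat B)-I(B;Z)+R_{\rm key}\}$ [19].

In each case the eavesdropper's observation includes $\mathcal S$. The rate $H(V|\hat V)/NT$ vanishes, so the public message takes a vanishing fraction of extra blocks. The key from each group of frames is used in the next group, and the first group is negligible when there are many groups.

The leakage count of Lemma 1 shows that a key block contributes at least
$$\mathbb E_g\big[\mathbf 1\{g\le t\}(\rho-\ln(1+Pg))\big]-\ell F(t)u=s(t,P)-\ell F(t)u$$
to the key rate. Per channel use, the second entry of the minimum is therefore again (9). By (22), the first entry exceeds (9) for small $\sigma$. So the rates (9) remain achievable, while in key blocks the term $qu$ in (10) falls to $qF(t)u$.

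Repeat Appendix A. For $c<h<c'$, the limit (16) is replaced by
$$\theta w\big[F(e-K)+F(K-e)^+\big]=\theta wF\,(e-K)^+,$$
with $F$ evaluated at $h$. Its mean vanishes as $K\to\infty$. The loss constant is thus at most $\langle\mathbf 1\{h>c'\}\,\mathcal N(F,\pi\bar F)\rangle$. This is strictly less than $\kappa_+$, because $\{J=j,\ c_j<h_j<c_j'\}$ has positive probability. ∎
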